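\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{^{\intercal}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\sO}{\widetilde{O}}

\title{On Exact Gram Factorization over the Rationals\\ in Nearly Matrix Multiplication Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a Las Vegas algorithm that writes a positive semidefinite $n\times n$ integer matrix with $b$-bit entries, $b\ge\log_2(4n)$, exactly as the product $BB\T$ of a rational matrix by its transpose. The factor has $O(n\log b)$ columns and occupies $\sO(n^2b)$ bits, which is optimal up to logarithmic factors. An exact $LDL\T$ factorization may occupy $\Omega(n^3b)$ bits. The expected cost is $\sO(n^\omega b)$ bit operations, whatever the rank and the condition number. The same bounds hold for factoring the inverse of a positive definite matrix. For an additional $\sO(nb^3)$ operations, $O(n)$ columns suffice. The main tool is a recursion that removes long denominators by means of a square root of $-1$ modulo powers of five. We deduce exact orthogonal projections in factored form at the same cost, and non-interactive certificates of positive semidefiniteness of nearly quadratic size.
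\end{abstract}

\section{Introduction}

Dumas, Pernet and Sedoglavic~\cite{DPS,DPS2} multiply a matrix by its transpose with five half-size products, provided that the base field has a \emph{skew-orthogonal} matrix, that is, a solution of $YY\T=-I$. They also consider the converse operation. Over a finite field, they split the block diagonal part of an $LDL\T$ factorization as $\Delta\Delta\T$, with no field extension and at most two extra columns~\cite[\S5]{DPS}. Apart from some scalar square roots, writing a symmetric matrix as $BB\T$ then takes $O(n^\omega)$ field operations. We call such a matrix $B$ a \emph{Gram factor}.

Neither result applies to~$\Q$. There, a symmetric matrix has a Gram factor exactly when it is positive semidefinite, and the difficulty lies in the size of the numbers. For an integer matrix with $b$-bit entries, the entries of $L$ and $D$ are ratios of minors~\cite{Bareiss}. They may occupy $\Omega(n^3b)$ bits in all, so no algorithm that writes them down is sub-cubic.

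We show that this growth disappears if the factor may be somewhat wider than it is tall. Throughout, $\omega>2$ is an admissible exponent for matrix multiplication over~$\Z$, and $\sO$ hides powers of $\log(nb)$. One product of $n\times n$ matrices with $b$-bit entries thus costs $\sO(n^\omega b)$ bit operations.

\begin{theorem}\label{thm:main}
Let $S\in\Z^{n\times n}$ be symmetric positive semidefinite, with entries of at most $b$ bits, where $b\ge\log_2(4n)$. A Las Vegas algorithm computes, in an expected number of $\sO(n^\omega b)$ bit operations:
\begin{enumerate}
\item a rational matrix $B$ such that $S=BB\T$;
\item if $S$ is nonsingular, a rational matrix $C$ such that $S^{-1}=CC\T$.
\end{enumerate}
Both matrices have $O(n\log b)$ columns and occupy $O(n^2b\log^2(nb))$ bits. For an additional expected cost of $\sO(nb^3)$, the number of columns becomes $O(n)$, with the same bound on the size.
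\end{theorem}

The additional cost is absorbed when $b\le\sqrt n$. All entries of the factors are written explicitly. In particular, $C$ can be almost $n$ times shorter than the matrix $S^{-1}$ that it factors (Remark~\ref{rem:size}). The factors are neither square nor triangular, and the semidefiniteness of the input is assumed. Table~\ref{tab} compares the bounds.

\begin{table}[ht]\centering
\begin{tabular}{llcc}
\toprule
Problem & Method & Size & Cost\\
\midrule
Exact symmetric factorization & multimodular $LDL\T$ & $n^3b$ & $n^{\omega+1}b$\\
 & Theorem~\ref{thm:main} & $n^2b$ & $n^{\omega}b$\\
\midrule
Exact orthogonal projector, factored & multimodular Gram--Schmidt & $n^3b$ & $n^{\omega+1}b$\\
 & Corollary~\ref{cor:qr} & $n^2b$ & $n^{\omega}b$\\
\bottomrule
\end{tabular}
\caption{Worst-case bounds in bits and bit operations, up to logarithmic factors.}\label{tab}
\end{table}

The closest earlier result that we know is due to Ducas, Galbraith, Prest and Yu~\cite{DGPY}. They compute short integer Gram factors of $dI-\Sigma$ when $d$ is large enough relative to $\Sigma$, and our last step is a version of their digit decomposition. Magron and Safey El Din~\cite{MS} obtain exact sums of squares by correcting a finite precision Cholesky factor. Tropp~\cite{Tropp} writes a positive definite matrix as a positive combination of outer products of bounded integer vectors. In these approaches the bounds depend on the least eigenvalue. For an integer matrix it can be as small as $2^{-\Omega(nb)}$, or zero. For the inverse, Storjohann's outer product formula~\cite{Sto15,BLS} gives a nearly quadratic description of the \emph{fractional part}, and we use it as a starting point.

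Our method approximates $S^{-1}$ from below by a Gram product in which few columns are long. We then subtract further outer products that are negligible as real matrices but cancel all the long denominators. This is where the skew-orthogonal matrices of~\cite{DPS} are used. They do not exist over $\Q$, but cancelling a denominator is a congruence, and they do exist modulo powers of five.

Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:exact} contains the exact steps and Section~\ref{sec:approx} the approximate one. Section~\ref{sec:analysis} proves Theorem~\ref{thm:main}, and Section~\ref{sec:appl} gives applications.

\section{Matrices with columns of unequal lengths}\label{sec:prelim}

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\lfloor\cdot\rceil$ for entrywise rounding to a nearest integer. The notation $X\preceq Y$ means that $Y-X$ is positive semidefinite. Costs are counted in bit operations. An integer $g\ge\log_2(2n)$ serves as the unit of precision.

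\begin{definition}
A rational column is stored as an integer vector together with one positive denominator. Its \emph{length} is the largest bit length of these integers. The \emph{weight} of a matrix is the sum of the lengths of its columns.
\end{definition}

A matrix with $n$ rows and weight $W$ occupies $O(nW)$ bits. Long columns are handled by the usual partial linearization (see~\cite{GSSV,BLS}).

\begin{lemma}\label{lem:prod}
The product $XY$ of two integer matrices costs $\sO(n^\omega g)$ in each of the following cases:
\begin{enumerate}
\item $X$ has at most $n$ rows and columns and $O(g)$-bit entries, and $Y$ has $\sO(n)$ columns and weight $\sO(ng)$;
\item $X$ has at most $n$ rows, $u$ columns and $O(p)$-bit entries, $Y$ has $v$ columns and $O(p')$-bit entries, $g\le p\le p'$, and both $up$ and $vp'$ are $\sO(ng)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first case, expand the columns of $Y$ in base $2^g$. This gives $\sO(n)$ columns with $g$-bit entries. Multiply them by $X$ and recombine.

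In the second case, expand them in base $2^p$ and let $d=\lceil ng/p\rceil\le n$. There remain $\sO(n/d)$ products of $d\times d$ matrices with $O(p)$-bit entries. Since $dp=\sO(ng)$, they cost $\sO(nd^{\omega-1}p)=\sO(n^2g\,d^{\omega-2})$.
\end{proof}

We rely on two results of integer linear algebra. The first one is the computation of the outer product adjoint formula.

\begin{theorem}[Birmpilis, Labahn and Storjohann~\cite{BLS}]\label{thm:bls}
Let $A\in\Z^{n\times n}$ be nonsingular with $b$-bit entries. A Las Vegas algorithm of expected cost $\sO(n^\omega b)$ computes the invariant factors $s_1,\dots,s_n$ of $A$, and vectors $x_j,y_j\in\Z^n$ with entries in $[0,s_j)$, such that
\begin{equation}\label{eq:outer}
A^{-1}-\sum_{j=1}^n\frac{x_jy_j\T}{s_j}\in\Z^{n\times n}.
\end{equation}
\end{theorem}

\begin{theorem}[Storjohann~\cite{Sto09}]\label{thm:rank}
The rank of an $n\times n$ integer matrix with $b$-bit entries is computed by a Las Vegas algorithm of expected cost $\sO(n^\omega b)$.
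\end{theorem}

The two column counts of Theorem~\ref{thm:main} correspond to two ways of splitting a scalar into squares.

\begin{lemma}\label{lem:sos}
Let $g\ge2$. A nonnegative integer of $\ell$ bits can be written as a sum of $O(\log(2+\ell/g))+\sigma$ integer squares. One may take $\sigma=O(\log g)$ at cost $\sO(\ell)$, or $\sigma=4$ at expected cost $\sO(\ell+g^3)$.
\end{lemma}

\begin{proof}
Subtracting from $r$ the largest square not exceeding it leaves at most $2\sqrt r$. Hence $O(\log(2+\ell/g))$ subtractions leave an integer of $O(g)$ bits, and $O(\log g)$ more leave zero. Alternatively, finish with an unconditional randomized four-square algorithm~\cite{RS,PT}. It uses an expected number of $\sO(g^2)$ operations on integers of $O(g)$ bits.
\end{proof}

We fix one of these two options, with $\sigma\ge1$. The costs below omit the $\sO(g^3)$ term, which is counted at the end.

\section{Removing denominators by sums of squares}\label{sec:exact}

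Call a column \emph{small} if its entries are at most $5^{-g}$ in absolute value. We show that a few small columns can cancel a long denominator in a symmetric matrix of low rank.

\subsection{Powers of five}

For $x,y\in\Z^n$ and $p\ge0$, set
\[
[x,y]_p=\frac{xy\T+yx\T}{5^{2p}}.
\]
Modulo integer matrices, $[x,y]_p$ depends only on $x$ and $y$ modulo $5^{2p}$. Since $2^2\equiv-1\pmod 5$, Hensel lifting gives an integer $\iota$ with $\iota^2\equiv-1\pmod{5^{2p}}$ at cost $\sO(p)$. As in~\cite{DPS}, multiplying by the skew-orthogonal matrix $\iota I$ changes the sign of a Gram product. Algorithm~\ref{alg:peel} uses this to turn $[x,y]_p$ into a sum of two outer products. It then keeps only the low order digits of the two vectors.

\begin{algorithm}[ht]
\caption{$\mathtt{peel}(x,y,p)$: cancelling a power of five}\label{alg:peel}
\begin{algorithmic}[1]
\Require $x,y\in\Z^n$, given modulo $5^{2p}$.
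\Ensure A matrix $X$ with small columns such that $[x,y]_p-XX\T\in5^{-4g}\Z^{n\times n}$.
\If{$p\le2g$} \Return the matrix with no column \EndIf
\State $h\gets 2^{-1}\bmod 5^{2p}$;\quad $\iota\gets\sqrt{-1}\bmod 5^{2p}$;\quad $p'\gets\lceil(p+g)/2\rceil$
\For{$u=x+hy$ and for $u=\iota(x-hy)$, each reduced modulo $5^{2p}$}
\State write $u=u_0+5^{p-g}u_1$, with the entries of $u_0$ in $[0,5^{p-g})$
\State output the column $u_0/5^p$
\State output the columns of $\mathtt{peel}\bigl(5^{2p'-p-g}u_1,\ h(u+u_0),\ p'\bigr)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:peel}
Algorithm~\ref{alg:peel} is correct and costs $\sO(np)$. Its output has at most $4p/g$ columns and weight $O(p\log(2+p/g))$.
\end{proposition}

\begin{proof}
The case $p\le 2g$ is immediate. Otherwise, the columns $u_0/5^p$ are small by construction. Modulo $5^{2p}$ we have
\[
(x+hy)(x+hy)\T+\iota^2(x-hy)(x-hy)\T\equiv 2h\,(xy\T+yx\T)\equiv xy\T+yx\T .
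\]
So, modulo integer matrices, $[x,y]_p$ is the sum of the two matrices $uu\T/5^{2p}$. For each of them,
\[
2\,(uu\T-u_0u_0\T)=5^{p-g}\bigl(u_1(u+u_0)\T+(u+u_0)u_1\T\bigr).
\]
Multiplying by $h$ and dividing by $5^{2p}$ gives
\[
\frac{uu\T}{5^{2p}}-\frac{u_0u_0\T}{5^{2p}}\equiv\bigl[\,5^{2p'-p-g}u_1,\ h(u+u_0)\,\bigr]_{p'}\pmod{\Z^{n\times n}}.
\]
Since $p'<p$, correctness follows by induction.

Let $e=p-g$. As $p'-g=\lceil e/2\rceil$, the $2^d$ calls at depth $d$ have exponent $g+\lceil e/2^d\rceil$. They produce columns only if $2^d<e/g$. There are therefore fewer than $2e/g$ productive calls, with two columns each. At each productive depth the exponents add up to $O(p)$, and there are $O(\log(2+p/g))$ such depths. This bounds the weight. It also bounds the cost, since a call performs one Hensel lifting and $O(n)$ arithmetic operations at its own precision.
\end{proof}

\begin{remark}
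The number of calls exactly doubles when the precision is halved, so all levels have about the same weight. Writing $-1$ as a sum of several squares at each call would increase the branching and lose a power of~$n$. This is why we use a prime modulo which $-1$ is a square.
\end{remark}

\subsection{Any denominator}

An arbitrary denominator can be exchanged for a power of five without being factored.

\begin{proposition}\label{prop:any}
Let $t\ge1$ be an integer, let $\varepsilon=\pm1$, and let $z\in\Z^n$ have entries of absolute value at most $t$. Set $p=g+\lceil\log_5t\rceil$. At cost $\sO(np)$, with one use of Lemma~\ref{lem:sos}, one can compute a matrix $X$ with small columns such that
\[
\varepsilon\, zz\T/t-XX\T\in5^{-4g}\Z^{n\times n}.
\]
It has $O(p/g+\sigma)$ columns and weight $O\bigl(p\,(\log(2+p/g)+\sigma)\bigr)$.
\end{proposition}

\begin{proof}
Write $\varepsilon5^{2p}=\kappa t+c$ with $0\le c<t$, and split $ct=\sum_i a_i^2$ by Lemma~\ref{lem:sos}. Output the columns $a_iz/(t5^p)$. They have length $O(p)$, and they are small because $|a_i|\le t$ and $t/5^p\le5^{-g}$. Their outer products add up to $c\,zz\T/(t5^{2p})$, and
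\[
\frac{\varepsilon\,zz\T}{t}-\frac{c\,zz\T}{t\,5^{2p}}=\frac{\kappa\,zz\T}{5^{2p}}\equiv[z,\ h\kappa z]_p\pmod{\Z^{n\times n}},
\]
where $h=2^{-1}\bmod5^{2p}$. Complete the output by $\mathtt{peel}(z,h\kappa z,p)$.
\end{proof}

\subsection{Integer matrices with a dominant diagonal}

Once the denominators are short, we finish by an elimination in which division by the pivot is replaced by an expansion in digits. This idea is from~\cite{DGPY}.

\begin{proposition}\label{prop:digits}
Let $a\ge3n$ be odd. Let $N\in\Z^{n\times n}$ be symmetric with $O(g)$-bit entries, such that $N_{ii}\ge2a^4$ and $|N_{ij}|\le a^3/4$ for $i\ne j$. At cost $\sO(n^\omega g)$, with $n$ uses of Lemma~\ref{lem:sos}, one can compute an integer Gram factor of $N$ with $O(n\sigma)$ columns of length $O(g)$.
\end{proposition}

\begin{proof}
For $j=1,\dots,n$, write each current entry in position $(i,j)$, $i>j$, as $x_i+ay_i+a^2z_i$, with digits of absolute value less than $a/2$. Output the three columns
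\[
(0,\dots,0,1,x_{j+1},\dots,x_n)\T,\quad(0,\dots,0,a,y_{j+1},\dots,y_n)\T,\quad(0,\dots,0,a^2,z_{j+1},\dots,z_n)\T,
\]
and subtract their outer products from the matrix. This clears row and column $j$ outside the diagonal, and lowers the entry $(j,j)$ by $1+a^2+a^4$. It changes each entry with both indices larger than $j$ by less than $3a^2/4$.

The latter changes total less than $3na^2/4\le a^3/4$ for any entry. Off-diagonal entries thus stay below $a^3/2$ in absolute value, so three digits always suffice. The final matrix is diagonal, with entries at least $a^4-a^3/4-a^2-1>0$. Split them by Lemma~\ref{lem:sos}, with one column for each square.

To obtain the cost, delay the updates. A range of $w$ indices is processed by treating its first half, updating the columns of its second half with one product of an $n\times O(w)$ by an $O(w)\times O(w)$ matrix, and then treating its second half. All ranges of size $w$ together cost $\sO((n/w)^2w^\omega g)$, and there are $O(\log 2n)$ levels.
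\end{proof}

\section{An approximate Gram factor of the inverse}\label{sec:approx}

A nonsingular integer matrix has determinant at least one in absolute value, so it cannot have many very small eigenvalues. We can therefore double the precision each time the remaining dimension is halved. The same balance is used for invariant factors and for polynomial matrices~\cite{Sto05,GSSV}; here it is applied to real approximations.

We need two subroutines, proved in Appendix~\ref{app}. The first is the usual recursive factorization, with an error analysis of the kind given in~\cite{DDH}. The second is a real version of high-order lifting~\cite{Sto05}.

\begin{lemma}\label{lem:dense}
Let $p\ge\log_2(2w)$, and let $Z$ be a symmetric $w\times w$ matrix with dyadic entries of $O(p)$ bits and $2^{-p}I\preceq Z\preceq2^pI$. At cost $\sO(w^\omega p)$, one can compute a square matrix $V$ with dyadic entries of $O(p)$ bits such that $\|V\T ZV-I\|\le2^{-p}$.
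\end{lemma}

\begin{lemma}\label{lem:div}
Let $G$ be a symmetric integer matrix of order at most $n$, with $I\preceq G\preceq2^{O(g)}I$. Let $Y$ be an integer matrix with $w$ columns and $O(p)$-bit entries, where $p\ge g$ and $wp=\sO(ng)$. At cost $\sO(n^\omega g)$, one can compute an integer matrix that differs from $G^{-1}Y$ by at most $1$ in each entry.
\end{lemma}

\begin{proposition}\label{prop:approx}
Let $A\in\Z^{n\times n}$ be symmetric positive definite with $\|A\|\le2^\beta$, where $g\ge\beta\ge\log_2(2n)$ are integers. A Las Vegas algorithm of expected cost $\sO(n^\omega g)$ computes an $n\times n$ matrix $C$ such that
\[
\|A^{-1}-CC\T\|\le2^{-g}.
\]
Its denominators are powers of five and its weight is $O(ng+n\beta\log 2n)$.
\end{proposition}

\begin{proof}
Let $L=\lfloor\log_2n\rfloor+1$, $r_k=\lfloor n/2^k\rfloor$ and $n_k=n-r_k$, so that $n_0=0$ and $n_L=n$. Draw the entries of $U\in\Z^{n\times n}$ independently and uniformly from $\{1,\dots,H\}$, with $H=2nL$. Let $K=U\T AU$, and let $K_k$ be its leading block of order $n_k$. Let $\gamma=O(g)$ be the least integer with $2^\gamma\ge16L(nH)^42^{\beta+g}$, and put
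\[
p_k=\gamma+2^k\beta,\qquad w_k=n_k-n_{k-1}\le2n/2^k .
\]
Then $\|K\|\le(nH)^22^\beta$, $w_kp_k=O(ng)$, and $\sum_kw_kp_k=O(ng+n\beta L)$.

\medskip\noindent\emph{The leading blocks.}
We claim that, with probability at least $1/2$,
\begin{equation}\label{eq:good}
K_k\succeq2^{-p_k}I\qquad(1\le k\le L).
\end{equation}
Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $A$. From $1\le\det A\le\lambda_{r+1}^{r+1}2^{n\beta}$ and $r_k+1>n/2^k$, we get $\lambda_{r_k+1}\ge2^{-2^k\beta}$. Let the columns of $Q$ be orthonormal eigenvectors for the $n_k$ largest eigenvalues. Let $\Theta$ be the product of $Q\T$ by the first $n_k$ columns of $U$. Then $\Theta$ is square and $K_k\succeq2^{-2^k\beta}\Theta\T\Theta$.

Fix all columns of $\Theta$ but one, say $Q\T u$, and choose a unit vector $\nu$ orthogonal to the fixed ones. The unit vector $Q\nu$ has an entry of absolute value at least $n^{-1/2}$. Conditioning on the other entries of $u$ shows that $|\langle Q\nu,u\rangle|<1/(2\sqrt n)$ has probability at most $1/H$. There are at most $nL$ such events over all $k$. If none occurs, every column of $\Theta$ is at distance at least $1/(2\sqrt n)$ from the span of the others. The rows of $\Theta^{-1}$ then have norm at most $2\sqrt n$, so $\|\Theta^{-1}\|^2\le4n^2\le2^\gamma$. This proves the claim.

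\medskip\noindent\emph{The induction.}
For $k=1,\dots,L$, we either restart with a new $U$, or establish that $K_k$ is positive definite and obtain a square matrix $C_k$ with
\begin{equation}\label{eq:inv}
\|K_k^{-1}-C_kC_k\T\|\le k2^{-\gamma}.
\end{equation}
For each $\ell\le k$, the matrix $C_k$ has a block of $w_\ell$ columns of length $O(p_\ell)$. Write
\[
K_k=\begin{pmatrix}K_{k-1}&E\\E\T&F\end{pmatrix},\qquad Y=K_{k-1}^{-1}E,\qquad W=\begin{pmatrix}-Y\\I\end{pmatrix},\qquad Z=F-E\T Y,
\]
where $E$ and $Y$ are empty for $k=1$. If $Z$ is positive definite, then so is $K_k$, and
\begin{equation}\label{eq:schur}
K_k^{-1}=\begin{pmatrix}K_{k-1}^{-1}&0\\0&0\end{pmatrix}+WZ^{-1}W\T .
\end{equation}
Set $p=p_k$, and let $c$ be a large absolute integer constant.

\medskip\noindent\emph{Computing $Y$.}
Let $T=\lfloor2^\gamma C_{k-1}\rceil$. By~\eqref{eq:inv} for $k-1$, the squared singular values of $K_{k-1}^{1/2}C_{k-1}$ are within $L2^{-\gamma}\|K\|\le1/16$ of $1$. Moreover,
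\[
\|K_{k-1}^{1/2}(T-2^\gamma C_{k-1})\|\le n\|K\|^{1/2}/2\le2^\gamma/4 .
\]
The singular values of $K_{k-1}^{1/2}T$ therefore lie in $[2^{\gamma-1},2^{\gamma+1}]$. Hence the integer matrices $K_{k-1}T$ and $G=T\T K_{k-1}T$ have $O(g)$-bit entries, and $I\preceq G\preceq4^{\gamma+1}I$.

Compute $K_{k-1}T$, then $G$ and $T\T E$, by Lemma~\ref{lem:prod}(1) and its transpose. We have $Y=TG^{-1}T\T E$. Apply Lemma~\ref{lem:div} to $2^eT\T E$ for a large enough $e=O(p)$. Multiply the result by $2^{-e}T$, one block of columns of $T$ at a time, using Lemma~\ref{lem:prod}(2). This yields $\widetilde Y$ with $\|\widetilde Y-Y\|\le2^{-cp}$ at cost $\sO(n^\omega g)$.

\medskip\noindent\emph{The new columns.}
Form $\widetilde W$ from $\widetilde Y$, and let $\widetilde Z=F-(E\T\widetilde Y+\widetilde Y\T E)/2$. Run the algorithm of Lemma~\ref{lem:dense} on $\widetilde Z$ with parameter $(c+1)p$. Restart unless it returns, within its time and size bounds, a matrix $V$ such that
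\begin{equation}\label{eq:tests}
\|V\T\widetilde ZV-I\|_F\le2^{-cp},\qquad\|\widetilde WV\|_F^2\le4n2^p .
\end{equation}
By Lemmas~\ref{lem:prod} and~\ref{lem:dense}, all this costs $\sO(n^\omega g)$.

Suppose that the tests succeed. In this paragraph, implied constants do not depend on $c$. The earlier tests and~\eqref{eq:inv} give $\|K_{k-1}^{-1}\|\le2^{O(p)}$, hence $\|W\|\le2^{O(p)}$. Also $\|V\|\le\|\widetilde WV\|\le2^{O(p)}$ and $\|Z-\widetilde Z\|\le2^{p-cp}$. Thus $\|V\T ZV-I\|\le2^{O(p)-cp}$, and $Z$ is positive definite if $c$ is large. The identity $Z^{-1}-VV\T=V\bigl((V\T ZV)^{-1}-I\bigr)V\T$ now gives
\begin{equation}\label{eq:err}
\|WZ^{-1}W\T-(\widetilde WV)(\widetilde WV)\T\|\le2^{O(p)-cp}.
\end{equation}
This bound persists when the entries of $\widetilde WV$ are rounded to multiples of $5^{-cp}$. For large $c$ it is at most $2^{-\gamma}$. Append the rounded columns to $C_{k-1}$, padded with zero rows. By~\eqref{eq:schur}, the resulting matrix $C_k$ satisfies~\eqref{eq:inv}.

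Suppose next that~\eqref{eq:good} holds. Then $Z\succeq2^{-p}I$, so Lemma~\ref{lem:dense} applies and the first test succeeds, with $\|V\|^2\le2^{p+2}$. Estimate~\eqref{eq:err} follows as above. Since $WZ^{-1}W\T\preceq K_k^{-1}\preceq2^pI$, the second test succeeds too. The expected number of trials is thus at most two.

Finally, $A^{-1}=UK^{-1}U\T$. The matrix $C=UC_L$ has the stated weight, and its error is at most $(nH)^2L2^{-\gamma}\le2^{-g}$.
\end{proof}

\section{The exact factorization and its analysis}\label{sec:analysis}

\subsection{Complexity bounds for the inverse}

Algorithm~\ref{alg:main} puts the previous steps together. In it, $c_0$ is a large absolute integer constant.

\begin{algorithm}[ht]
\caption{$\mathtt{invgram}(A)$: exact Gram factor of the inverse}\label{alg:main}
\begin{algorithmic}[1]
\Require $A\in\Z^{n\times n}$ symmetric positive definite; an integer $\beta$ with $2^\beta\ge\max(\|A\|,2n)$.
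\Ensure A rational matrix $C$ such that $A^{-1}=CC\T$.
\State $g\gets4c_0\beta(\lfloor\log_2n\rfloor+1)$;\quad $q\gets5^\beta$;\quad $d\gets2\cdot5^{2g}$;\quad $F\gets q^2I-A$
\State compute $\widetilde C$ with $\|(AF)^{-1}-\widetilde C\widetilde C\T\|\le2^{-15g}$ \Comment{Proposition~\ref{prop:approx}}
\State $C_0\gets q^{-1}F\widetilde C$;\quad $C_1\gets$ the matrix with no column
\For{each column $z/5^p$ of $C_0$}
\State append $\mathtt{peel}(z,\ -2^{-1}z\bmod5^{2p},\ p)$ to $C_1$
\EndFor
\State compute the $s_j,x_j,y_j$ of~\eqref{eq:outer} \Comment{Theorem~\ref{thm:bls}}
\For{$j=1,\dots,n$ and $\varepsilon=\pm1$}
\State append to $C_1$ the output of Proposition~\ref{prop:any} for $t=4s_j$, $\varepsilon$ and $z=x_j+\varepsilon y_j$
\EndFor
\State compute a matrix $P$ that is entrywise within $1/(8d^2)$ of $C_1C_1\T$
\State $N\gets\lfloor d^2(q^{-2}I-P)\rceil$
\State compute an integer Gram factor $C_2$ of $N$ \Comment{Proposition~\ref{prop:digits}, $a=5^{3g/4}$}
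\State \Return $C=\bigl(C_0\mid C_1\mid d^{-1}C_2\bigr)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:inverse}
Algorithm~\ref{alg:main} is correct. Its expected cost is $\sO(n^\omega\beta)$, with $3n$ uses of Lemma~\ref{lem:sos}. Its output has $O(n\sigma)$ columns and weight $O(n\beta\log^2(2n\beta))$.
\end{theorem}

\begin{proof}
\emph{The approximation.}
The integer matrix $AF$ is symmetric positive definite, of norm at most $50^\beta\le2^{6\beta}$. So Proposition~\ref{prop:approx} applies, with parameters $6\beta$ and $15g$. From
\[
A^{-1}-q^{-2}I=q^{-2}F(AF)^{-1}F
\]
and $g\ge4\beta\ge4$, we obtain
\begin{equation}\label{eq:below}
\|A^{-1}-C_0C_0\T-q^{-2}I\|\le q^22^{-15g}\le\frac1{8d^2}.
\end{equation}
The denominators of $C_0$ are powers of five, and its weight is $O(ng)$.

\medskip\noindent\emph{The small columns.}
We have $\prod_js_j=\det A\le2^{n\beta}$. Hence the exponents $p$ of the $3n$ calls made in the two loops add up to $O(ng)$. By Propositions~\ref{prop:peel} and~\ref{prop:any}, the matrix $C_1$ has $m_1=O(n\sigma)$ columns, all of them small. Its weight is $O(ng(\log 2n+\sigma))$, and the loops cost $\sO(n^2g)$. The constant in the bound on $m_1$ does not depend on $c_0$.

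\medskip\noindent\emph{The remainder.}
Let $R=A^{-1}-C_0C_0\T-C_1C_1\T$. Averaging~\eqref{eq:outer} with its transpose shows that
\[
A^{-1}-\sum_{j=1}^n\sum_{\varepsilon=\pm1}\frac{\varepsilon\,(x_j+\varepsilon y_j)(x_j+\varepsilon y_j)\T}{4s_j}\in\tfrac12\Z^{n\times n}.
\]
Modulo $5^{-4g}\Z^{n\times n}$, the Gram product of the columns from the second loop equals this double sum. That of the columns from the first loop equals $-C_0C_0\T$. Therefore $d^2R$ is an integer matrix. By~\eqref{eq:below}, it is entrywise within $1/4$ of $d^2(q^{-2}I-P)$. Hence
\[
N=d^2R.
\]
To compute $P$, it suffices to round the entries of $C_1$ to $O(g)$ bits and multiply the result by its transpose. This costs $\sO(n^\omega g)$. Neither $A^{-1}$ nor $C_0C_0\T$ is ever formed.

\medskip\noindent\emph{The last step.}
The entries of $C_1C_1\T$ are at most $m_15^{-2g}$ in absolute value. So those of $N-4\cdot5^{4g-2\beta}I$ are at most $4m_15^{2g}+1$. We have $m_1=O(n\log g)$ and $n\le2^{g/4}$. For large $c_0$, it follows that
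\[
4m_15^{2g}+1\le5^{9g/4}/4=a^3/4 .
\]
The diagonal entries of $N$ are then at least $4\cdot5^{7g/2}-a^3/4\ge2a^4$, and $a\ge3n$. Proposition~\ref{prop:digits} applies and gives $R=d^{-2}C_2C_2\T$. Thus $A^{-1}=CC\T$.

The stated bounds follow by adding the three parts, since $g=O(\beta\log 2n)$ and $\sigma=O(\log g)$.
\end{proof}

\subsection{Semidefinite matrices}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part~(2) is Theorem~\ref{thm:inverse} with $\beta=2b$. Here $g=O(b\log 2n)=O(b^2)$, so the first option of Lemma~\ref{lem:sos} gives $\sigma=O(\log b)$. The second option gives $\sigma=4$ and adds $\sO(ng^3)=\sO(nb^3)$ to the expected cost.

For part~(1), compute the rank $r$ of $S$ by Theorem~\ref{thm:rank}; we may assume $r>0$. Draw primes of $O(\log(nb))$ bits until elimination modulo one of them finds a set $J$ of $r$ independent rows. A nonzero minor of $S$ has $O(nb)$ bits, so a constant expected number of primes suffices. By symmetry, the columns indexed by $J$ span the column space. Hence $A=S_{J,J}$ is nonsingular, and therefore positive definite, and
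\[
S=S_{*,J}\,A^{-1}\,(S_{*,J})\T .
\]
Return $B=S_{*,J}\cdot\mathtt{invgram}(A)$. By Lemma~\ref{lem:prod}(1) this product costs $\sO(n^\omega b)$. It lengthens each column by $O(b)$ bits, so the weight remains $O(nb\log^2(nb))$.
\end{proof}

\begin{remark}\label{rem:size}
For $b\ge2\log_2(4n)$, there are $2^{\Omega(n^2b)}$ diagonally dominant positive definite matrices with $b$-bit entries. The size in Theorem~\ref{thm:main} is thus optimal up to logarithmic factors.

For comparison, let $A$ be tridiagonal, with $2^{b-1}$ on the diagonal and $-1$ next to it, where $b\ge3$. The Neumann series shows that $0<(A^{-1})_{ij}\le2^{-(b-2)|i-j|}$. Writing the entries of $A^{-1}$ as fractions therefore takes $\Omega(n^3b)$ bits. The same holds for the factor $L$, in the given order, of $\left(\begin{smallmatrix}A&I\\I&A\end{smallmatrix}\right)$. Indeed, the $j$th column of its lower left block contains the last column of the inverse of the leading $j\times j$ block of~$A$.
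\end{remark}

\begin{remark}
By the Hasse--Minkowski theorem, $n+3$ columns always suffice for a rational Gram factor. We do not know whether $n+O(1)$ columns can be reached within the size and cost of Theorem~\ref{thm:main}.
\end{remark}

\subsection{Conjugate transpose}

Theorem~\ref{thm:main} extends to a Hermitian positive semidefinite matrix $H=P+iQ$ over $\Z[i]$. Apply it to $\left(\begin{smallmatrix}P&-Q\\Q&P\end{smallmatrix}\right)$, and let $B_1$ and $B_2$ be the upper and lower halves of the factor. Then $B_1B_1\T=B_2B_2\T=P$ and $B_2B_1\T=-B_1B_2\T=Q$. Hence $Z=(B_1+iB_2)/(1+i)$ satisfies $H=Z\overline Z\T$. The real representation commutes with inversion, so $H^{-1}$ is factored in the same way when it exists.

\section{Symmetric products with scaling, and certificates}\label{sec:appl}

\subsection{Scaled products and orthogonal projections}

Let $S$ be as in Theorem~\ref{thm:main}, and let $X$ be an integer matrix with at most $n$ rows and $O(b)$-bit entries. Then $XSX\T=(XB)(XB)\T$, and $XS^{-1}X\T=(XC)(XC)\T$ if $S$ is nonsingular. By Lemma~\ref{lem:prod}, the factors $XB$ and $XC$ cost $\sO(n^\omega b)$, and they have weight $\sO(nb)$. This is the rational counterpart of the reduction of scaled symmetric products to plain ones in~\cite[\S5]{DPS}. One special case can replace exact Gram--Schmidt orthogonalization when triangularity is not needed.

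\begin{corollary}\label{cor:qr}
Let $M\in\Z^{n\times k}$ have rank $k$ and $b$-bit entries. A Las Vegas algorithm of expected cost $\sO(n^\omega b)$ computes rational matrices $Q$, $R$ and $C$, of $\sO(n^2b)$ bits in all, such that $M=QR$, the orthogonal projector onto the column space of $M$ is $QQ\T$, and the Moore--Penrose inverse of $M$ is $CQ\T$.
\end{corollary}

\begin{proof}
Factor $(M\T M)^{-1}=CC\T$, and take $Q=MC$ and $R=C\T(M\T M)$.
\end{proof}

\subsection{Certificates of positive semidefiniteness}

Kaltofen, Nehring and Saunders~\cite{KNS} gave certificates of positive semidefiniteness that can be checked in nearly quadratic randomized time, but that occupy nearly cubic space. Dumas and Kaltofen~\cite{DK} reached nearly quadratic space by using interaction or a cryptographic assumption. They asked whether that assumption can be removed. A Gram factor is a certificate that needs neither.

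\begin{corollary}\label{cor:cert}
Every positive semidefinite $S\in\Z^{n\times n}$ with $b$-bit entries has a non-interactive certificate of $\sO(n^2b)$ bits, computable at expected cost $\sO(n^\omega b)$. A randomized verifier of expected cost $\sO(n^2b)$ always accepts this certificate. If $S$ is not positive semidefinite, it rejects every certificate with probability at least $1/2$.
\end{corollary}

\begin{proof}
The certificate is the matrix $B$ of Theorem~\ref{thm:main}. Let $N=\sO(n^2b)$ bound the size of $S$ and the size allowed for $B$; longer certificates are rejected. Let $\Delta$ be the product of the denominators of the columns of $B$. Then $\Delta$ and the entries of $\Delta^2(S-BB\T)$ are integers of $O(N)$ bits. Each nonzero one has $O(N)$ prime factors.

The verifier draws a prime $\pi\nmid\Delta$ from a large enough range of integers of $O(\log N)$ bits. If $S\ne BB\T$, then $S\not\equiv BB\T\pmod\pi$ with probability at least $3/4$. The verifier then applies Freivalds' test~\cite{Fre}: it checks that $Sv\equiv B(B\T v)\pmod\pi$ for a uniformly random vector $v$. This costs $\sO(N)$ and detects a difference with probability at least $1-1/\pi\ge2/3$.
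\end{proof}

The certificate is itself a sum of squares. If a polynomial is given as $f=v\T Sv$, for a vector $v$ of $n$ monomials and a matrix $S$ as above, then $f=\sum_j(B\T v)_j^2$. So $f$ is a sum of $O(n)$ squares of rational polynomials whose coefficients occupy $\sO(n^2b)$ bits in all, even when $S$ is singular.

\appendix
\section{Appendix}\label{app}

\subsection{Proof of Lemma~\ref{lem:dense}}

Call $\|V\T ZV-I\|$ the \emph{residual} of $V$. Below, ``rounded'' means replaced by a dyadic matrix within distance $\eta$, with symmetry preserved where it holds. For $w=1$, return $Z^{-1/2}$ rounded. Otherwise, split $Z$ into blocks $Z_{ij}$ of nearly equal orders and proceed as follows.
\begin{enumerate}
\item Compute $V_1$ recursively for $Z_{11}$.
\item Let $Y$ be $V_1V_1\T Z_{12}$ rounded, and let $W=\left(\begin{smallmatrix}-Y\\I\end{smallmatrix}\right)$.
\item Compute $V_2$ recursively for $Z'$, which is $W\T ZW$ rounded.
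\item Return $V=\left(\begin{smallmatrix}V_1&-YV_2\\0&V_2\end{smallmatrix}\right)$ rounded.
\end{enumerate}

Assume for the moment that all inputs met have their spectrum in $[2^{-p-1},2^{p+1}]$, and that the two recursive residuals are at most $r$, where $\eta\le r\le1/2$. Then $V_1$, $V_2$ and $Y$ have norm $2^{O(p)}$, and
\[
\|Y-Z_{11}^{-1}Z_{12}\|\le2^{O(p)}r.
\]
So $Z'$ is within $2^{O(p)}r$ of the Schur complement of $Z_{11}$, whose eigenvalues lie between the extreme eigenvalues of $Z$. This estimate uses only the first recursive call. Before the last rounding, the diagonal blocks of $V\T ZV-I$ have norm at most $r+2^{O(p)}\eta$, and the off-diagonal block is $V_1\T(Z_{12}-Z_{11}Y)V_2$. The residual of $V$ is thus at most $2^{O(p)}r$.

The recursion has depth $O(\log 2w)$. Take $\eta=2^{-cp\log_2(2w)}$ with $c$ a large constant. By induction along the execution, both assumptions hold at every call, and the final residual is at most $2^{-p-1}$. Since $\|V\|\le2^{O(p)}$, rounding $V$ to $O(p)$ bits keeps the residual below $2^{-p}$. Each call makes two half-size calls and a constant number of products with $\sO(p)$-bit entries. The total cost is $\sO(w^\omega p)$. \qed

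\subsection{Proof of Lemma~\ref{lem:div}}

For integer matrices, write $M\equiv M'$ when $G^{-1}(M-M')$ is integral. Lemma~\ref{lem:dense} gives $P=VV\T$, which approximates $G^{-1}$ to any prescribed $O(g)$ bits. For an integer matrix $M$ with $O(g)$-bit entries, set
\[
\rho(M)=M-G\lfloor PM\rceil .
\]
Then $\rho(M)\equiv M$. If $P$ is precise enough, the entries of $G^{-1}\rho(M)$ are at most $1$ in absolute value, so those of $\rho(M)$ are at most $n\|G\|$. This bound does not depend on $M$. One precision of $O(g)$ bits therefore serves for all the steps below.

Let $X=2^g$, $R_0=\rho(XI)$ and $R_{\ell+1}=\rho(R_\ell^2)$. By induction, $R_\ell M\equiv X^{2^\ell}M$ for every integer matrix $M$. Expand
\[
Y=\sum_{i=0}^hD_iX^{h-i},
\]
where $h=O(p/g)$ and the entries of each $D_i$ are less than $X$ in absolute value. For $0\le j\le h$, compute
\[
Z_j^{(0)}=\rho(D_j),\qquad Z_j^{(\ell+1)}=\rho\bigl(Z_j^{(\ell)}+R_\ell Z_{j-2^\ell}^{(\ell)}\bigr),
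\]
where matrices with a negative index are zero. Again by induction, $Z_j^{(\ell)}\equiv\sum_{j-2^\ell<i\le j}D_iX^{j-i}$. After $\lceil\log_2(h+1)\rceil$ rounds we hold matrices $Z_j\equiv\sum_{i\le j}D_iX^{j-i}$. The matrices
\[
N_j=G^{-1}(XZ_{j-1}+D_j-Z_j)
\]
are therefore integral, and we find them by multiplying by $P$ and rounding. The sum $\sum_{j=0}^hN_jX^{h-j}$ telescopes to $G^{-1}Y-G^{-1}Z_h$, so it is the required approximation.

In each round, all indices $j$ are treated together, as one matrix with $(h+1)w=\sO(n)$ columns and $O(g)$-bit entries. The total cost is $\sO(n^\omega g)$. \qed

\end{document}
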